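\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\def\R{\mathbb R}
\def\Z{\mathbb Z}

\title{Instrumental variable estimation of the proportional hazards model from grouped durations: minimax rates under one-sided noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tedesco, Beyhum and Van Keilegom estimate the rank-invariant proportional hazards model with an instrument at rate $n^{-1/2}$. They note that the weekly durations in their application raise a partial identification problem, which they leave open. We solve this problem, up to constants, for a binary treatment in an experiment with one-sided noncompliance and no covariates. Durations are observed through $J$ inspection times, the baseline hazard is positive and $\alpha$-H\"older with $0<\alpha\le1$, and the probability of compliance is bounded away from $0$ and $1$ and $s$-H\"older in the unobserved heterogeneity, with $s\ge0$. On an equally spaced grid, the size of the identified set is determined by the distance between a curve and the integer lattice, and the minimax rate for the log hazard ratio is $n^{-1/2}+J^{-1-s}$. If the effect is bounded away from zero and the hazard is bounded away from the constant functions, the minimax rate is faster: $n^{-1/2}+J^{-1-s-\alpha/(1+\alpha)}$. We also find the minimax rate of the best grid. For Lipschitz hazards, root-$n$ estimation is possible in these three settings if and only if $J$ is at least of order $n^{1/(2+2s)}$, $n^{1/(3+2s)}$ and $n^{1/(4+4s)}$, respectively.
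\end{abstract}

\section{Introduction}

The proportional hazards (PH) model of \cite{cox} is written in continuous time, but durations are usually recorded in weeks, months or visits. With an exogenous treatment this does little harm. The grouped data follow a complementary log-log model, and the hazard ratio can be estimated at rate $n^{-1/2}$ from a fixed number of intervals \citep{pg}.

For an endogenous treatment, \cite{tbv} assume rank invariance and thereby embed the PH model in the instrumental variable quantile regression (IVQR) model of \cite{ch}. They prove that a presmoothing estimator is root-$n$ consistent when durations are observed exactly, up to right censoring. Their application, the Illinois reemployment bonus experiment, has one-sided noncompliance and $26$ weekly intervals. They point out that the grouping creates a problem of partial identification, set it aside, and treat the data as continuous.

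In this paper we determine how far the root-$n$ conclusion can be extended to such data, by any estimator. We consider a binary treatment, a binary instrument, one-sided noncompliance and $J$ inspection times common to all subjects. The log baseline hazard is $\alpha$-H\"older with $0<\alpha\le1$. The log odds of compliance are bounded and $s$-H\"older in the unobserved heterogeneity, where $s=0$ means that no smoothness is imposed. There are three main results.
\begin{enumerate}
\item On the equally spaced grid, the identified set for the log hazard ratio $\beta$ has diameter of order
\[
J^{-s}\min_{j,k}\big|e^\beta-\Lambda(j/J)/\Lambda(k/J)\big|
\]
at interior parameter values, where $\Lambda$ is the cumulative baseline hazard.
\item On that grid, the minimax rate is $n^{-1/2}+J^{-1-s}$. It becomes $n^{-1/2}+J^{-1-s-\alpha/(1+\alpha)}$ when both the treatment effect and the amount of duration dependence are bounded away from zero.
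\item If the inspection times can be chosen, the minimax rate is $n^{-1/2}+(n^sJ^{2+2s})^{-1/(1+2s)}$.
\end{enumerate}
For example, with $s=0$ and $\alpha=1$, the number of inspections needed for root-$n$ estimation is of order $n^{1/2}$ in general, $n^{1/3}$ with an effect and duration dependence, and $n^{1/4}$ on the best grid.

The mechanism is that of a vernier scale. The inspection times divide the range of the unobserved heterogeneity at one set of points for untreated subjects and at another for treated subjects. The IVQR moment equation can be evaluated exactly only where a point of the first set meets a point of the second. A nonparametric first step has to interpolate at every quantile. The PH model has a single effect parameter, so one near coincidence among the $J^2$ pairs is enough. Under a nonzero effect, duration dependence forces such a coincidence. The main step of the matching lower bound is to construct a hazard for which all coincidences are as poor as possible.

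The closest work on identification is that of \cite{chesher} and \cite{cs}. They show that IV models with a monotone scalar unobservable are in general only set identifying when the outcome is discrete, and they study the identified sets and their dependence on the discreteness of the outcome. The use of complier distributions to match treated and untreated quantiles comes from \cite{vx} and \cite{wu}. \cite{bfv} study the loss of identification caused by right censoring, and \cite{ridder} the loss caused by grouping in models with exogenous covariates and unobserved heterogeneity. \cite{lp} treat interval-censored outcomes with an instrument, but their parameter is an effect among compliers. We are not aware of earlier minimax rates, or of results on the choice of the grid, for the rank-invariant PH model with grouped data.

Some of our tools come from elsewhere. Grids that grow with the sample size appear in \cite{tbk}, and Diophantine approximation governs the minimax rates in \cite{jr}. Our upper bound under duration dependence adapts the argument of \cite{bc} for gaps between sums of two squares. Our lower bound organizes the lattice points near a curve by rational slopes, in the tradition of \cite{jarnik} and \cite{huxley}, and turns a curve into a hazard by the linearization of \cite{koenigs}.

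Section~\ref{sec:model} specifies the model and Section~\ref{sec:id} studies the identified set. Section~\ref{sec:est} defines an estimator and a grid, and Section~\ref{sec:rates} gives the minimax rates. Section~\ref{sec:limits} discusses smoother hazards and two-sided noncompliance. The proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{The duration model}

Let $W\in\{0,1\}$ be the assignment, $Z\in\{0,1\}$ the treatment received and $T$ the duration. As in \cite{tbv}, proportional hazards and rank invariance give
\begin{equation}\label{eq:model}
\Lambda(T)e^{\beta Z}=Q,\qquad Q\sim\mathrm{Exp}(1),\qquad Q\text{ independent of }W,
\end{equation}
where $\Lambda(t)=\int_0^t\lambda$. We write $\theta=e^\beta$. Noncompliance is one-sided, that is, $Z=0$ whenever $W=0$. Selection into treatment is described by
\[
p(q)=P(Z=1\mid Q=q,W=1).
\]
We take $P(W=1)=1/2$; another fixed value in $(0,1)$ would only change constants. Follow-up ends at time $1$ at the latest, so the values of $\lambda$ after that time play no role.

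For $0<r\le1$, let $[f]_r=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^r$. For $r>0$ and $m=\lceil r\rceil-1$, let
\[
\|f\|_r=\max\big(\|f\|_\infty,\dots,\|f^{(m)}\|_\infty,[f^{(m)}]_{r-m}\big).
\]
Set also $\|f\|_0=\|f\|_\infty$ and $\osc f=\sup f-\inf f$. We fix $s\ge0$, $0<\alpha\le1$ and $0<\kappa<M$.

\begin{assumption}\label{as:1}
$|\beta|\le M$, $\|\log\lambda\|_\alpha\le M$ on $[0,1]$, and $\|\logit p\|_s\le M$ on $[0,\infty)$.
\end{assumption}

Denote by $\Omega$ the set of parameters $\omega=(\beta,\lambda,p)$ satisfying Assumption~\ref{as:1}. The instrument is uniformly strong on $\Omega$, so none of our lower bounds is due to weak instruments. Denote by $\Omega_\kappa$ the subset of $\Omega$ on which the following also holds.

\begin{assumption}\label{as:2}
$|\beta|\ge\kappa$, and $\osc\log\lambda\ge\kappa$ on $[0,1]$.
\end{assumption}

This says that the treatment has an effect and that there is some duration dependence. It does not restrict the shape of the hazard in any other way.

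\subsection{The grouped observations}

A grid $\mathbf t$ consists of times $0=t_0<t_1<\dots<t_J\le1$. The \emph{regular grid} is $t_j=j/J$. Let $Y=j$ if $t_{j-1}<T\le t_j$, and $Y=J+1$ if $T>t_J$. We observe $n$ independent copies of $(Y,Z,W)$, whose law is denoted by $P_\omega$. Put
\[
\Lambda_j=\Lambda(t_j),\qquad K(q)=\int_0^qp(x)e^{-x}dx.
\]
By \eqref{eq:model}, $P_\omega$ is determined by $P(Z=1\mid W=1)=K(\infty)$ and, for $1\le j\le J$, by
\begin{equation}\label{eq:obs}
\begin{split}
P(Y\le j\mid W=0)&=1-e^{-\Lambda_j},\\
P(Y\le j,Z=0\mid W=1)&=1-e^{-\Lambda_j}-K(\Lambda_j),\\
P(Y\le j,Z=1\mid W=1)&=K(\theta\Lambda_j).
\end{split}
\end{equation}

\noindent\textbf{Notation.} Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(s,\alpha,M,\kappa)$. The theorems hold for all $n\ge1$ and all $J$ larger than such a constant. A tilde marks quantities that belong to a second parameter $\tilde\omega$. We write $\langle x\rangle=\dist(x,\Z)$.

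\section{Identification}\label{sec:id}

By \eqref{eq:obs}, the data identify $\Lambda_j$, $K(\Lambda_j)$ and $K(\theta\Lambda_k)$ for all $j$ and $k$. Since $K$ is strictly increasing, an observed equality $K(\Lambda_j)=K(\theta\Lambda_k)$ reveals that $\theta=\Lambda_j/\Lambda_k$. The distance to such a coincidence is
\[
\rho=\rho_J(\beta,\lambda)=\min_{0\le j\le J,\ 1\le k\le J}\Big|\theta-\frac{\Lambda_j}{\Lambda_k}\Big|.
\]
It determines the size of the identified set $B(\omega)=\{\tilde\beta:\tilde\omega\in\Omega,\ P_{\tilde\omega}=P_\omega\}$.

\begin{theorem}\label{th:id}
On the regular grid, $\diam B(\omega)\le CJ^{-s}\rho$ for every $\omega\in\Omega$. If in addition $|\beta|\le M-\eta$ and $\|\logit p\|_s\le M-\eta$ for some $\eta>0$, then
\[
B(\omega)\supset[\beta-c_\eta J^{-s}\rho,\ \beta+c_\eta J^{-s}\rho],
\]
where $c_\eta>0$ may also depend on $\eta$. Every point of this interval is obtained with $\tilde\lambda=\lambda$.
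\end{theorem}

At such interior parameters, $\beta$ is therefore point identified if and only if $\rho=0$. On the regular grid we always have $\rho\lesssim1/J$, see \eqref{eq:trivial}, but $\rho$ can be much smaller. For a constant hazard, $\rho=\min|\theta-j/k|$. This is zero for large $J$ when $\theta$ is rational, and of order $J^{-2}$ when $\theta$ is a fixed quadratic irrational. On the other hand, a fraction $j/k\neq m/\ell$ with $k\le J$ is at distance at least $1/(\ell J)$ from $m/\ell$, so that
\begin{equation}\label{eq:resonant}
\lambda\equiv1,\quad\theta=\frac m\ell+\frac1{2\ell J}\quad\Longrightarrow\quad\rho\ge\frac1{2\ell J}.
\end{equation}
Similarly, for any hazard allowed by Assumption~\ref{as:1}, the value $\theta=1+e^{-2M}/(2J)$ gives $\rho=e^{-2M}/(2J)$. Neither part of Assumption~\ref{as:2} can therefore improve the order $1/J$ by itself.

To see why the two parts do so together, let
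\begin{equation}\label{eq:g}
g(t)=\Lambda^{-1}\big(\theta\Lambda(t)\big)
\end{equation}
be the untreated duration of a subject whose treated duration is $t$. The quantity $\rho$ is small when the curve $y=Jg(x/J)$ passes close to a point $(k,j)$ of $\Z^2$. Assumption~\ref{as:2} prevents this curve from being a straight line, so it cannot run between two rows of lattice points.

\begin{theorem}\label{th:gap}
On the regular grid,
\[
\sup_{\omega\in\Omega_\kappa}\diam B(\omega)\asymp J^{-1-s-\alpha/(1+\alpha)}.
\]
\end{theorem}

Continuous covariates do not remove the identification problem. Suppose that a bounded exogenous covariate $X$ multiplies the hazard by $\exp(\beta_x^\top X)$, and that the conditions on $p$ in Theorem~\ref{th:id} hold given $X=x$, uniformly in $x$. The ratios $\Lambda_j/\Lambda_k$, and hence $\rho$, are the same for every $x$. The construction that proves the inclusion in Theorem~\ref{th:id} then applies to each $x$ with the same $\tilde\beta$.

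\section{Estimation}\label{sec:est}

\subsection{A minimum distance estimator}

For two laws of $(Y,Z,W)$, let
\[
d(P,\tilde P)=\max_{1\le j\le J}\ \max_{z,w}\big|(P-\tilde P)(Y\le j,Z=z,W=w)\big|.
\]
Let $\hat P$ be the empirical law. We define $\hat\beta$ as the first component of any $\hat\omega\in\Omega$ such that
\begin{equation}\label{eq:est}
d(\hat P,P_{\hat\omega})\le\inf_{\tilde\omega\in\Omega}d(\hat P,P_{\tilde\omega})+(t_J/n)^{1/2}.
\end{equation}
The sample space is finite, so no measurability question arises. The estimator does not use $\kappa$. Its purpose is to show that the lower bounds are attained, and we do not study its computation.

\subsection{A grid with two scales}\label{sec:grid}

A well-chosen grid creates a near coincidence for every parameter. Let
\begin{equation}\label{eq:tau}
N=\lfloor J/2\rfloor,\qquad A=2e^{3M},\qquad\tau=\min\big\{1,(J^{4+4s}/n)^{1/(1+2s)}\big\}.
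\end{equation}
The \emph{two-scale grid} consists of the coarse times $\tau i/N$ and the fine times $\tau(A^{-1}+Ai/N^2)$, for $i=1,\dots,N$. If these are fewer than $J$ distinct times, we add arbitrary times in $(0,\tau]$. Thus half of the inspections fall within a bounded number of coarse intervals.

\section{Asymptotic theory}\label{sec:rates}

For $\Omega'\subset\Omega$, define the minimax risk
\[
\mathcal R_n(\mathbf t,\Omega')=\inf_{\check\beta}\sup_{\omega\in\Omega'}E_\omega|\check\beta-\beta|,
\]
where the infimum is over all estimators based on the grouped sample.

\begin{theorem}\label{th:regular}
On the regular grid,
\begin{itemize}
\item[(i)] $\mathcal R_n(\mathbf t,\Omega)\asymp n^{-1/2}+J^{-1-s}$;
\item[(ii)] $\mathcal R_n(\mathbf t,\Omega_\kappa)\asymp n^{-1/2}+J^{-1-s-\alpha/(1+\alpha)}$.
\end{itemize}
The estimator \eqref{eq:est} attains both rates.
\end{theorem}

\begin{theorem}\label{th:design}
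For $\Omega'=\Omega$ and for $\Omega'=\Omega_\kappa$,
\[
\inf_{\mathbf t}\mathcal R_n(\mathbf t,\Omega')\asymp n^{-1/2}+\big(n^sJ^{2+2s}\big)^{-1/(1+2s)},
\]
where the infimum is over all deterministic grids of $J$ times. The estimator \eqref{eq:est} attains this rate on the two-scale grid.
\end{theorem}

For $\alpha=1$, the theorems give the following necessary and sufficient conditions for a minimax risk of order $n^{-1/2}$.
\begin{center}
\begin{tabular}{llll}
\hline
Grid & Parameter set & Condition & Case $s=0$\\ \hline
regular & $\Omega$ & $J\gtrsim n^{1/(2+2s)}$ & $J\gtrsim n^{1/2}$\\
regular & $\Omega_\kappa$ & $J\gtrsim n^{1/(3+2s)}$ & $J\gtrsim n^{1/3}$\\
best & $\Omega$ or $\Omega_\kappa$ & $J\gtrsim n^{1/(4+4s)}$ & $J\gtrsim n^{1/4}$\\ \hline
\end{tabular}
\end{center}
When $s>0$, Theorem~\ref{th:design} also shows that a sufficiently large fixed number of inspections gives the rate $n^{-s/(1+2s)}$, provided that they move towards time zero as $n$ grows.

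\section{Smoother hazards and two-sided noncompliance}\label{sec:limits}

The lower bounds in Theorem~\ref{th:regular}(i) and Theorem~\ref{th:design} use a single constant or Gompertz hazard. They remain valid under any further smoothness condition that this hazard satisfies.

Theorem~\ref{th:regular}(ii) is different. For hazards smoother than Lipschitz, its upper bound holds with $\alpha=1$, but we do not know whether it is still sharp. The obstacle is arithmetic. \cite{bc} proved that consecutive sums of two squares $m<m'$ satisfy $m'-m=O(m^{1/4})$. To our knowledge, it is open whether $O$ can be replaced by $o$.

\begin{proposition}\label{pr:squares}
Suppose that these gaps are not $o(m^{1/4})$. Then there are positive constants $c,\kappa,M_0,M_1,\dots$ such that, for infinitely many $J$, some pair $(\beta,\lambda)$ satisfies Assumption~\ref{as:2}, $|\beta|\le M_0$, $\|(\log\lambda)^{(i)}\|_\infty\le M_i$ for all $i\ge0$, and $\rho_J(\beta,\lambda)\ge cJ^{-3/2}$ on the regular grid.
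\end{proposition}

By Theorem~\ref{th:id}, a bound $\diam B(\omega)=o(J^{-3/2-s})$ holding uniformly over every such class of smooth hazards would improve the Bambah--Chowla theorem.

Finally, Theorem~\ref{th:regular}(ii) does not extend as it stands to two-sided noncompliance. In that case selection is described by the two functions $p_w(q)=P(Z=1\mid Q=q,W=w)$.

\begin{proposition}\label{pr:two}
Let $M=2$ and let $\kappa$ be small enough. For all large $J$, there are two models \eqref{eq:model} with two-sided noncompliance that give the same law to $(Y,Z,W)$ on the regular grid and have $|\tilde\beta-\beta|\gtrsim J^{-1-s}$. Both satisfy Assumption~\ref{as:2}, Assumption~\ref{as:1} with $p_0$ and $p_1$ in place of $p$, and $p_1-p_0\ge1/4$.
\end{proposition}

\appendix
\section*{Appendix}

\section{Technicalities}\label{app:tech}

Fix a smooth even function $b:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$. We use the following facts repeatedly.

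First, on $\Omega$ all the points $\Lambda_j$ and $\theta\Lambda_j$ lie in $[0,e^{2M}]$. On this interval $|K(x)-K(y)|\asymp|x-y|$. Moreover $\|K\|_{1+s}\lesssim1$ on $[0,\infty)$.

Second, let $D$ be smooth with $D(0)=0$ and $D=0$ on $[C,\infty)$. The selection function
\begin{equation}\label{eq:ptilde}
\tilde p(q)=p(q)+e^qD'(q)
\end{equation}
gives $\tilde K=K+D$ and $\tilde K(\infty)=K(\infty)$. Since $p$ is bounded away from $0$ and $1$, we have $\|\logit\tilde p-\logit p\|_s\lesssim\|D'\|_s$ whenever the right-hand side is small.

Third, if two parameters in $\Omega'$ satisfy $n\,\mathrm{KL}(P_{\tilde\omega},P_\omega)\lesssim1$, then $\mathcal R_n(\mathbf t,\Omega')\gtrsim|\tilde\beta-\beta|$. This is Le Cam's two-point bound \citep[Theorem 2.2]{tsy}.

\begin{lemma}\label{le:interp}
Let $\|D\|_{1+s}\lesssim1$ on $[0,\infty)$. Let $0\le x_0<x_1<\cdots$ be at least $\lceil s\rceil+1$ points whose consecutive gaps are $\asymp h$, with $h\le1$. If $x\ge0$ and $|x-x_j|\lesssim h$, then
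\[
|D(x)|\lesssim\max_i|D(x_i)|+h^s|x-x_j|.
\]
\end{lemma}
\begin{proof}
For $s=0$ this is the Lipschitz property. Let $s>0$ and $m=\lceil s\rceil$. Let $\Pi$ denote Lagrange interpolation at $m+1$ consecutive points that include $x_j$, and let $I$ be the smallest interval containing these points and $x$. On $I$, the Lagrange basis polynomials are $O(1)$ and their derivatives are $O(1/h)$. Hence $|\Pi D(x)|\lesssim\max_i|D(x_i)|$.

Let $R$ be the remainder of the Taylor expansion of $D$ of degree $m$ at $x_j$. On $I$ we have $|R|\lesssim h^{1+s}$ and $|R'|\lesssim h^s$. The function $D-\Pi D=R-\Pi R$ therefore has derivative $O(h^s)$ on $I$, and it vanishes at $x_j$.
\end{proof}

\begin{lemma}\label{le:bump}
Let $h\le1$, and let $\mathcal X,\mathcal Y\subset\R$ be finite sets, each with gaps at least $2h$. Let $(v_x)_{x\in\mathcal X}$ be real numbers with $v_x=0$ for $x\in\mathcal X\cap\mathcal Y$. There is a smooth function $D$, supported within distance $h$ of $\mathcal X$, such that $D(x)=v_x$ on $\mathcal X$, $D=0$ on $\mathcal Y$, and
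\[
\|D'\|_s\lesssim h^{-s}\max_{x:\,v_x\ne0}\frac{|v_x|}{\min\{h,\dist(x,\mathcal Y)\}}.
\]
\end{lemma}
\begin{proof}
Let $y_x$ be a point of $\mathcal Y$ nearest to $x$, and put
\[
D(q)=\sum_{x:\,v_x\ne0}v_x\,b\Big(\frac{q-x}h\Big)\Big(1+\frac{q-x}{x-y_x}\Big).
\]
The summands have disjoint supports. The support of the summand indexed by $x$ contains no other point of $\mathcal X$, and no point of $\mathcal Y$ except possibly $y_x$, where the summand vanishes. By scaling, its derivative has $\|\cdot\|_s$-norm at most $C|v_x|h^{-1-s}(1+h/|x-y_x|)$.
\end{proof}

\begin{lemma}\label{le:distance}
On any grid, for $\omega,\tilde\omega\in\Omega$ and $0\le j\le J$,
\[
|\tilde K(\Lambda_j)-K(\Lambda_j)|+|\tilde K(\tilde\theta\Lambda_j)-K(\theta\Lambda_j)|\lesssim d(P_\omega,P_{\tilde\omega}).
\]
Moreover, $E_\omega\,d(P_\omega,P_{\hat\omega})\lesssim(t_J/n)^{1/2}$.
\end{lemma}
\begin{proof}
The first line of \eqref{eq:obs} gives $|\tilde\Lambda_j-\Lambda_j|\lesssim d(P_\omega,P_{\tilde\omega})$. The other two lines and the Lipschitz property of $\tilde K$ then give the first claim.

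For the second claim, fix $(z,w)$. Let $\nu$ be the number of observations with $Y\le J$, $Z=z$ and $W=w$. It is binomial with success probability $\pi\lesssim t_J$. Given $\nu\ge1$, the empirical distribution function of these observations has expected uniform error at most $C\nu^{-1/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality. The contribution of $(z,w)$ to $E_\omega d(\hat P,P_\omega)$ is thus at most $E|\nu/n-\pi|+CE\sqrt\nu/n\lesssim(\pi/n)^{1/2}$. Finally, \eqref{eq:est} implies $d(P_\omega,P_{\hat\omega})\le2d(\hat P,P_\omega)+(t_J/n)^{1/2}$.
\end{proof}

\section{Proof of Theorem \ref{th:id}}

On the regular grid, the gaps between the $\Lambda_j$ lie in $[e^{-M}/J,e^M/J]$. For $k=\lfloor e^{-3M}J\rfloor$ we have $\theta\Lambda_k\le e^{-M}\le\Lambda_J$. Hence there is a pair $(j,k)$ with
\begin{equation}\label{eq:trivial}
\Lambda_k\gtrsim1,\qquad|\theta\Lambda_k-\Lambda_j|\lesssim1/J.
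\end{equation}
In particular $\rho\lesssim1/J$.

\emph{Upper bound.} Let $\tilde\omega\in\Omega$, and let $(j,k)$ be any pair with $|\theta\Lambda_k-\Lambda_j|\lesssim1/J$. We have
\[
|\tilde\beta-\beta|\Lambda_k\lesssim|\tilde K(\tilde\theta\Lambda_k)-\tilde K(\theta\Lambda_k)|\le|\tilde K(\tilde\theta\Lambda_k)-K(\theta\Lambda_k)|+|(\tilde K-K)(\theta\Lambda_k)|.
\]
Lemma~\ref{le:distance} bounds the first term, as well as the values of $\tilde K-K$ at $\Lambda_0,\dots,\Lambda_J$. Applying Lemma~\ref{le:interp} to $\tilde K-K$ with $h=1/J$, we obtain
\begin{equation}\label{eq:key}
|\tilde\beta-\beta|\Lambda_k\lesssim d(P_\omega,P_{\tilde\omega})+J^{-s}|\theta\Lambda_k-\Lambda_j|.
\end{equation}
If $P_{\tilde\omega}=P_\omega$, we use the pair that attains $\rho$, for which $|\theta\Lambda_k-\Lambda_j|=\rho\Lambda_k\lesssim1/J$. This gives $|\tilde\beta-\beta|\lesssim J^{-s}\rho$.

\emph{Lower bound.} We may assume $\rho>0$. Let $|\tilde\theta-\theta|\le\epsilon J^{-s}\rho$, where $\epsilon\le1/2$ is small enough to ensure $|\tilde\beta|\le M$. Apply Lemma~\ref{le:bump} with $h=e^{-2M}/(2J)$,
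\[
\mathcal X=\{\tilde\theta\Lambda_k:1\le k\le J\},\qquad\mathcal Y=\{\Lambda_j:0\le j\le J\},
\]
and the value $K(\theta\Lambda_k)-K(\tilde\theta\Lambda_k)$ at $\tilde\theta\Lambda_k$. This value is at most $\epsilon J^{-s}\rho\Lambda_k$ in modulus. Also $\dist(\tilde\theta\Lambda_k,\mathcal Y)\ge\rho\Lambda_k/2$ and $h\gtrsim\rho\Lambda_k$. Hence $\|D'\|_s\lesssim\epsilon$.

If $\epsilon$ is small in terms of $\eta$, the parameter $\tilde\omega=(\tilde\beta,\lambda,\tilde p)$ given by \eqref{eq:ptilde} lies in $\Omega$. By construction, $\tilde K(\Lambda_j)=K(\Lambda_j)$, $\tilde K(\tilde\theta\Lambda_j)=K(\theta\Lambda_j)$ and $\tilde K(\infty)=K(\infty)$. So $P_{\tilde\omega}=P_\omega$ by \eqref{eq:obs}. \hfill$\Box$

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}

Throughout this section, $\delta=J^{-\alpha/(1+\alpha)}$.

\subsection{Lemmas}

\begin{lemma}\label{le:near}
For every $\omega\in\Omega_\kappa$, there is a pair $(j,k)$ with $\Lambda_k\gtrsim1$ and $|\theta\Lambda_k-\Lambda_j|\lesssim\delta/J$.
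\end{lemma}
\begin{proof}
Consider the map $g$ of \eqref{eq:g} on $[0,t^*]$, where $t^*\ge e^{-3M}$ is the largest $t\le1$ with $\theta\Lambda(t)\le\Lambda(1)$. Its derivative is $g'(t)=\theta\lambda(t)/\lambda(g(t))$, so $g'(0)=\theta$ and $\|g'\|_\alpha\lesssim1$.

We first show that $\osc g'\gtrsim1$. If $g'$ were constant, then $g(t)=\theta t$, and hence $\lambda(e^{-|\beta|}t)=\lambda(t)$ on $[0,1]$. Iterating gives $\lambda\equiv\lambda(0)$, which contradicts Assumption~\ref{as:2}. The quantity $\osc_{[0,t^*]}g'$ is a continuous function of $(\beta,\log\lambda)\in\R\times C[0,1]$. The pairs allowed by Assumptions~\ref{as:1} and~\ref{as:2} form a compact set, by the Arzel\`a--Ascoli theorem. The claim follows.

By H\"older continuity, there is a constant $a>0$ such that the oscillation of $g'$ on $[a,t^*]$ is also $\gtrsim1$. We can therefore fix an integer $\ell\lesssim1$ such that $g'([a,t^*])$ contains $m/\ell$ and $(m+1)/\ell$ for some integer $m$. Put
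\[
F(x)=Jg(\ell x/J)-mx,\qquad x\in I=[aJ/\ell,\,t^*J/\ell].
\]
Then $[F']_\alpha\le C_1J^{-\alpha}$ with $C_1\lesssim1$, and $F'$ takes the values $0$ and $1$. In particular $F'\ge1/2$ on an interval of length $\gtrsim J$, so $F$ takes an integer value when $J$ is large.

Let $F'(x_0)=0$, and let $x_1$ be a point nearest to $x_0$ with $F(x_1)\in\Z$. Between $x_0$ and $x_1$, the oscillation of $F$ is at most $1$. Put $\sigma=|F'(x_1)|$. If $\sigma>0$, then $|F'|\ge\sigma/2$ at all points of $I$ within distance $J(\sigma/(2C_1))^{1/\alpha}$ of $x_1$. A segment of that length thus lies between $x_1$ and $x_0$, and $F$ is monotone on it. It follows that $J\sigma^{1+1/\alpha}\lesssim1$, that is, $\sigma\lesssim\delta$.

Choose an integer $x\in I$ with $|x-x_1|\le1$, and let $k=\ell x\ge aJ$. Then
\[
\langle Jg(k/J)\rangle=\langle F(x)\rangle\le\sigma+C_1J^{-\alpha}\lesssim\delta.
\]
An integer $j$ nearest to $Jg(k/J)$ lies in $[0,J]$, and $|\theta\Lambda_k-\Lambda_j|=|\Lambda(g(k/J))-\Lambda(j/J)|\lesssim\delta/J$.
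\end{proof}

The next lemma goes in the opposite direction. It moves a convex curve away from the lattice while keeping its position and slope at the origin.

\begin{lemma}\label{le:avoid}
Let $g_0\in C^2[0,1]$ satisfy $g_0(0)=0$ and $g_0''>0$, and let $\theta=g_0'(0)$ be a quadratic irrational. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $J$, some $g\in C^1[0,1]$ satisfies
\[
g(0)=0,\qquad g'(0)=\theta,\qquad[g'-g_0']_\alpha\le C\eta,\qquad\min_{1\le k\le J}\langle Jg(k/J)\rangle\ge c_\eta\delta.
\]
Here $C$ depends only on $g_0$ and $\alpha$.
\end{lemma}
\begin{proof}
Extend $g_0$ to $\R$ with $c\le g_0''\le C$, and let $f_0(x)=Jg_0(x/J)$. Let $\epsilon\in(0,\eta/2)$ be a small constant, chosen in Step 2, and put $L=\epsilon\delta^{-\alpha/(1+\alpha)}$. In this proof, $c$ and $C$ do not depend on $\eta$ or $\epsilon$. Since $\alpha\le1$,
\begin{equation}\label{eq:scales}
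J\delta^2\ge1,\qquad\delta L^2\le1,\qquad J^{-\alpha}L^{1+\alpha}=\epsilon^{1+\alpha}\delta,\qquad\delta L\to0.
\end{equation}

\emph{Step 1: Adjusting the curve where its slope is rational.} Consider the reduced fractions $v=m/\ell$ with $1\le\ell\le L$. For each of them define $x_v$ by $f_0'(x_v)=v$, and put
\[
R_v=J\delta/\ell,\qquad r_v=J(\delta/\ell)^{1/\alpha}\le R_v,\qquad I_v=[x_v-R_v,x_v+R_v].
\]
On $I_v$ we have $|f_0'-v|\le C\delta/\ell$. Two distinct fractions $v,v'$ with denominators $\ell,\ell'\le L$ satisfy
\begin{equation}\label{eq:farey}
|v-v'|\ge\frac1{\ell\ell'}\ge\frac1{2\delta L}\Big(\frac\delta\ell+\frac\delta{\ell'}\Big).
\end{equation}
As $\delta L\to0$, the intervals $I_v$ are disjoint for large $J$. None of them contains $0$, because a quadratic irrational satisfies $|\theta-v|\ge c/\ell^2\ge c/(\ell L)$.

Let $S(y)=\max\{-1,\min(y,1)\}$ and
\[
H_v(x)=\frac\delta\ell\int_{-\infty}^xS\Big(\frac{y-x_v}{r_v}\Big)\,b\Big(\frac{y-x_v}{R_v}\Big)\,dy.
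\]
The integrand is odd about $x_v$, so $H_v$ is supported in $I_v$. We have $|H_v'|\le\delta/\ell$ and $[H_v']_\alpha\le C(\delta/\ell)r_v^{-\alpha}=CJ^{-\alpha}$. Since $S(y/r_v)\ge y/R_v$ for $0\le y\le R_v$,
\[
|H_v(x_v)|\ge\frac\delta\ell\int_0^{R_v/2}\frac y{R_v}\,dy=\frac{J\delta^2}{8\ell^2}\ge\frac1{8\ell^2}.
\]
As $\eta_v$ ranges over $[\eta,2\eta]$, the number $\eta_vH_v(x_v)$ thus covers an interval of length at least $\eta/(8\ell^2)$. We can therefore choose each $\eta_v\in[\eta,2\eta]$ so that $f_1=f_0+\sum_v\eta_vH_v$ satisfies
\begin{equation}\label{eq:phase}
\dist\big(f_1(x_v)-vx_v,\ \ell^{-1}\Z\big)\ge\frac\eta{16\ell^2}\qquad\text{for every }v.
\end{equation}
Note that $f_1(0)=0$, $f_1'(0)=\theta$, $f_1'(x_v)=v$ and $[f_1'-f_0']_\alpha\le C\eta J^{-\alpha}$. Consequently
\begin{equation}\label{eq:holder}
|f_1'(x)-f_1'(y)|\le CJ^{-\alpha}|x-y|^\alpha\qquad\text{for }|x-y|\le J.
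\end{equation}

\emph{Step 2: The remaining near coincidences are isolated.} Call an integer $k$ \emph{close} if $\langle f_1(k)\rangle\le\epsilon\delta$. We claim that, for small $\epsilon$, distinct close integers are more than $L$ apart.

Suppose that $k<k'\le k+L$ are close, and let $j,j'$ be the integers nearest to $f_1(k),f_1(k')$. Write $v=(j'-j)/(k'-k)=m/\ell$ in lowest terms, so that $\ell\le k'-k\le L$. By the mean value theorem, some $\xi\in(k,k')$ has $|f_1'(\xi)-v|\le2\epsilon\delta/\ell$. On an interval $I_{v'}$ we have $|f_1'-v'|\le C\delta/\ell'$, so \eqref{eq:farey} shows that $\xi\notin I_{v'}$ for $v'\ne v$. The numbers $f_0'(\xi)-v$ and $H_v'(\xi)$ are both nonnegative if $\xi\ge x_v$, and both nonpositive otherwise. Hence
\[
|f_0'(\xi)-v|+\eta_v|H_v'(\xi)|=|f_1'(\xi)-v|\le2\epsilon\delta/\ell.
\]
The first term is at least $c|\xi-x_v|/J$. For small $\epsilon$ this gives $|\xi-x_v|\le R_v/2$, so the factor $b$ in $H_v'(\xi)$ equals $1$. The second term then gives $|S((\xi-x_v)/r_v)|\le2\epsilon/\eta<1$. Therefore
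\[
|k-x_v|\le L+2\epsilon r_v/\eta\le J.
\]
By \eqref{eq:holder} and $f_1'(x_v)=v$,
\[
\big|f_1(x_v)-vx_v-(j-vk)\big|\le\epsilon\delta+CJ^{-\alpha}(L+2\epsilon r_v/\eta)^{1+\alpha}\le\frac{C\epsilon}{\eta\ell^2}.
\]
The last inequality uses \eqref{eq:scales}, the bound $\delta\le L^{-2}\le\ell^{-2}$, and $J^{-\alpha}r_v^{1+\alpha}=\ell^{-(1+\alpha)/\alpha}\le\ell^{-2}$. Since $j-vk\in\ell^{-1}\Z$, this contradicts \eqref{eq:phase} when $\epsilon$ is a small multiple of $\eta^2$. We fix such an $\epsilon$.

\emph{Step 3: Removing them.} Let $c_\eta=\eta\epsilon^2/3$, and let $\mathcal K$ be the set of $k\in\{1,\dots,J\}$ with $\langle f_1(k)\rangle<c_\eta\delta$. Define
\[
f(x)=f_1(x)+2c_\eta\delta\sum_{k\in\mathcal K}b\big(2(x-k)/L\big).
\]
The elements of $\mathcal K$ are close, and so is $0$. By Step 2, the summands have disjoint supports, and each support contains no close integer other than its centre. In particular $f(0)=0$ and $f'(0)=\theta$.

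For $k\in\mathcal K$ we have $\langle f(k)\rangle\ge c_\eta\delta$, because $f_1(k)$ has been shifted by $2c_\eta\delta$. Any other integer in one of the supports has $\langle f(k)\rangle\ge(\epsilon-2c_\eta)\delta\ge c_\eta\delta$. At the remaining $k\in\{1,\dots,J\}$ we have $\langle f(k)\rangle=\langle f_1(k)\rangle\ge c_\eta\delta$. Finally, by \eqref{eq:scales},
\[
[f'-f_1']_\alpha\le Cc_\eta\delta L^{-1-\alpha}=Cc_\eta\epsilon^{-1-\alpha}J^{-\alpha}\le C\eta J^{-\alpha}.
\]
The function $g(t)=f(Jt)/J$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{th:gap}}

The upper bound follows from Lemma~\ref{le:near} and Theorem~\ref{th:id}.

For the lower bound, fix $\gamma\in(\kappa,M)$ and a quadratic irrational $\theta\in(e^{-M},e^{-\kappa})$. For the Gompertz hazard $e^{\gamma t}$, the map \eqref{eq:g} is
\[
g_0(t)=\gamma^{-1}\log(1-\theta+\theta e^{\gamma t}).
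\]
On $[0,1]$ it satisfies $g_0'(t)=\theta e^{\gamma(t-g_0(t))}\in[\theta,1)$ and $g_0''=\gamma g_0'(1-g_0')>0$. Let $g$ be given by Lemma~\ref{le:avoid}. For small $\eta$ we have $\theta/2\le g'\le\mu$, where $\mu=(1+g_0'(1))/2<1$. So $g$ maps $[0,1]$ into itself, and its $m$th iterate $g^m$ is $\mu^m$-Lipschitz and fixes $0$.

We now construct a hazard for which the map \eqref{eq:g} is $g$. Put
\[
\psi(t)=\log\frac{g'(t)}\theta+\gamma\big(g(t)-t\big)=\log\frac{g'(t)}{g_0'(t)}+\gamma\big(g(t)-g_0(t)\big).
\]
Then $\psi(0)=0$ and $[\psi]_\alpha\le C\eta$, so that $\|\psi\circ g^m\|_\alpha\le C\eta\mu^{m\alpha}$. Define
\begin{equation}\label{eq:koenigs}
\log\lambda(t)=\gamma t+\sum_{m\ge0}\psi(g^m(t)).
\end{equation}
The series has $\|\cdot\|_\alpha$-norm at most $C\eta$. We can thus fix $\eta$, independently of $J$, so that $\|\log\lambda\|_\alpha\le M$ and $\osc\log\lambda\ge\kappa$. By telescoping,
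\[
\log\lambda(t)-\log\lambda(g(t))=\gamma\big(t-g(t)\big)+\psi(t)=\log\big(g'(t)/\theta\big).
\]
Hence $\lambda(g(t))g'(t)=\theta\lambda(t)$, and integration gives $\Lambda\circ g=\theta\Lambda$.

For all $j\ge0$ and $k\ge1$, it follows that $|\theta\Lambda_k-\Lambda_j|\ge e^{-M}|g(k/J)-j/J|\gtrsim\delta/J$. So $\rho\gtrsim\delta/J$. Take $p\equiv1/2$. Theorem~\ref{th:id} provides $\tilde\omega$ with $P_{\tilde\omega}=P_\omega$, $\tilde\lambda=\lambda$ and $|\tilde\beta-\beta|\asymp J^{-1-s}\delta$. For large $J$, both parameters lie in $\Omega_\kappa$. \hfill$\Box$

\section{Proof of Theorem \ref{th:regular}}\label{app:regular}

\emph{Upper bounds.} Apply \eqref{eq:key} with $\tilde\omega=\hat\omega$ and take expectations, using Lemma~\ref{le:distance}. The pair in \eqref{eq:trivial} gives (i), and the pair in Lemma~\ref{le:near} gives (ii).

\emph{Lower bounds.} Take $\lambda(t)=e^{\gamma t}$ with $\gamma\in(\kappa,M)$, $p\equiv1/2$, and two values of $\beta$ in $(-M,-\kappa)$ at distance $cn^{-1/2}$. The two laws differ only in the distribution of $Y$ given $Z=W=1$, which is obtained by grouping an exponential variable of rate $\theta$ at the points $\Lambda_j$. Their Kullback--Leibler divergence is thus $O(1/n)$. Hence $\mathcal R_n(\mathbf t,\Omega)\ge\mathcal R_n(\mathbf t,\Omega_\kappa)\gtrsim n^{-1/2}$ on every grid.

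The terms involving $J$ come from pairs of parameters with the same law. For (i), apply Theorem~\ref{th:id} to \eqref{eq:resonant} with $m=\ell=1$ and $p\equiv1/2$. For (ii), use the pair constructed at the end of Appendix~\ref{app:gap}. \hfill$\Box$

\section{Proof of Theorem \ref{th:design}}

Write $u=(n^sJ^{2+2s})^{-1/(1+2s)}$, and let $\tau$ be as in \eqref{eq:tau}. If $\tau<1$, then
\begin{equation}\label{eq:balance}
(n\tau)^{-1/2}=\tau^sJ^{-2-2s}=u.
\end{equation}
If $\tau=1$, then $J^{-2-2s}$ and $u$ are both at most $n^{-1/2}$.

\emph{Upper bound on $\Omega$.} For large $J$, the fine times lie in $[\tau/A,2\tau/A]$. Their images under $\Lambda$ have gaps $\asymp\tau/J^2$. Let $I$ be the interval spanned by these images. The interval $\theta I$ is contained in $[0,e^{-M}\tau]\subset[0,\Lambda(\tau)]$, and its length is at least
\[
e^{-2M}\tau A(N-1)/N^2\ge e^M\tau/N.
\]
The images of $0$ and of the coarse times have gaps at most $e^M\tau/N$. Hence there are $x\in I$ and a coarse time $t_j$ with $\theta x=\Lambda_j$. Note that $x\gtrsim\tau$.

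Let $\tilde\omega\in\Omega$ and $d=d(P_\omega,P_{\tilde\omega})$. By Lemma~\ref{le:distance}, the function $D(y)=\tilde K(\tilde\theta y)-K(\theta y)$ is $O(d)$ at the images of the fine times. Lemma~\ref{le:interp} gives $|D(x)|\lesssim d+(\tau/J^2)^{1+s}$. Therefore
\[
\tau|\tilde\beta-\beta|\lesssim|\tilde K(\tilde\theta x)-\tilde K(\theta x)|\le|D(x)|+|K(\Lambda_j)-\tilde K(\Lambda_j)|\lesssim d+(\tau/J^2)^{1+s}.
\]
Since $t_J=\tau$, Lemma~\ref{le:distance} yields
\[
E_\omega|\hat\beta-\beta|\lesssim(n\tau)^{-1/2}+\tau^sJ^{-2-2s}\lesssim n^{-1/2}+u.
\]

\emph{Lower bound on $\Omega_\kappa$.} The term $n^{-1/2}$ was obtained in Appendix~\ref{app:regular}, so we may assume $\tau<1$. Fix any grid. Take $\lambda(t)=e^{\gamma t}$ with $\gamma\in(\kappa,M)$ and $p\equiv1/2$, so that $K(q)=(1-e^{-q})/2$. There are at most $J^2$ numbers $\log(\Lambda_j/\Lambda_k)$ with $1\le j,k\le J$. A fixed compact interval in $(-M,-\kappa)$ therefore contains a point $\beta$ at distance at least $4r$ from all of them, where $r=cJ^{-2}$. For a small constant $\epsilon$, put
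\[
\Delta=\epsilon\tau^sr^{1+s}\le r,\qquad\tilde\theta=\theta(1+\Delta).
\]

The points $\log(\tilde\theta\Lambda_k)$ are at distance at least $3r$ from the points $\log\Lambda_j$. Convolve the indicator of the $r$-neighbourhood of the former with a smooth probability density scaled to have support in $(-r,r)$, and compose with the logarithm. This gives a function $\zeta$ on $(0,\infty)$ that vanishes for $q\ge C$ and satisfies
\[
\zeta(\tilde\theta\Lambda_k)=1,\qquad\zeta(\Lambda_j)=0,\qquad|\zeta^{(i)}(q)|\le C_i(rq)^{-i}\quad(i\ge0).
\]
Next, let
\[
\phi(x)=\theta x\big\{1+\Delta\,b(x/(2\tau))\big\},\qquad V(q)=K\big(\phi(q/\tilde\theta)\big)-K(q),\qquad D=V\zeta.
\]
The function $\phi$ is increasing for small $\epsilon$. It equals $\tilde\theta x$ on $[0,\tau]$ and $\theta x$ on $[2\tau,\infty)$. We have
\[
\phi(q/\tilde\theta)-q=-\frac{\Delta q}{1+\Delta}\Big\{1-b\Big(\frac q{2\tau\tilde\theta}\Big)\Big\}.
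\]
Hence $V=0$ on $[0,\tilde\theta\tau]$, and $|V^{(i)}(q)|\le C_i\Delta q^{1-i}$ for $0<q\le C$ and $i\ge0$. By Leibniz's rule,
\[
\|D^{(i+1)}\|_\infty\le C_i(\Delta/r)(r\tau)^{-i},\qquad i\ge0.
\]
Interpolating between consecutive values of $i$ gives $\|D'\|_s\lesssim(\Delta/r)(r\tau)^{-s}=\epsilon$. For small $\epsilon$, the parameter $\tilde\omega=(\tilde\beta,\lambda,\tilde p)$ given by \eqref{eq:ptilde} thus lies in $\Omega_\kappa$.

By construction, $\tilde K(\Lambda_j)=K(\Lambda_j)$, $\tilde K(\infty)=K(\infty)$ and $\tilde K(\tilde\theta\Lambda_j)=K(\phi(\Lambda_j))$. By \eqref{eq:obs}, $P_\omega$ and $P_{\tilde\omega}$ differ only in the distribution of $Y$ given $Z=W=1$. These two distributions are obtained by grouping the densities $\theta e^{-\theta x}$ and $\phi'(x)e^{-\phi(x)}$ at the points $\Lambda_j$. The ratio of the densities is $1+O(\Delta)$ on $[0,2\tau]$ and $1$ elsewhere. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using \eqref{eq:balance}, we get
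\[
n\,\mathrm{KL}(P_{\tilde\omega},P_\omega)\lesssim n\tau\Delta^2\lesssim1.
\]
Hence $\mathcal R_n(\mathbf t,\Omega_\kappa)\gtrsim\Delta\asymp u$, with constants that do not depend on the grid. \hfill$\Box$

\section{Proofs of Propositions \ref{pr:squares} and \ref{pr:two}}

\subsection{Proof of Proposition \ref{pr:squares}}

By hypothesis, there is $\epsilon>0$ such that infinitely many pairs of consecutive sums of two squares satisfy $m'-m\ge5\epsilon m^{1/4}$. Constants in this proof may depend on $\epsilon$. Take such a pair with $m$ large, and let $R=\sqrt m$. Identify $\R^2$ with $\mathbb C$. The annulus $R<|z|<R+2\epsilon R^{-1/2}$ contains no lattice point, and its inner circle contains a lattice point $z_0$. After multiplying $z_0$ by a power of $\mathrm i$, we may assume that $\mathrm iz_0$ lies in the closed first quadrant. The point
\[
\Gamma(y)=(1+\epsilon R^{-3/2}y)e^{\mathrm iy}z_0,\qquad0\le y\le1,
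\]
is at distance at least $\epsilon R^{-1/2}y$ from $\Z^2$.

The linear map $(x_1,x_2)\mapsto(3x_1+2x_2,\,x_1+x_2)$ is a bijection of $\Z^2$. It sends the directions of the first quadrant to directions with slope in $[1/3,1/2]$. Apply it to $\Gamma-z_0$, and let $J=\lfloor c_0R\rfloor$ for a small absolute constant $c_0$. The curve $\Gamma/R$ differs from an arc of the unit circle by $O(R^{-3/2})$ in every derivative. An initial piece of the image is therefore the graph of a function $x\mapsto Jg(x/J)$ on $[0,J]$, with $x\asymp Ry$. Here $g(0)=0$, $1/4\le g'\le3/4$, $|g''|\ge c$, and each derivative of $g$ is bounded uniformly in $R$. The distance bound becomes
\begin{equation}\label{eq:circle}
\langle Jg(k/J)\rangle\gtrsim kJ^{-3/2},\qquad1\le k\le J.
\end{equation}

Let $\theta=g'(0)\in[1/4,3/4]$, and define $\lambda$ by \eqref{eq:koenigs} with $\gamma=0$ and $\psi=\log(g'/\theta)$. As before, $\Lambda\circ g=\theta\Lambda$. The identity $(g^l)'=\exp(\sum_{j<l}\log g'\circ g^j)$ and induction on $i$ give $\|(g^l)^{(i)}\|_\infty\le C_i(3/4)^l$ for all $i\ge0$. So each derivative of $\log\lambda$ is bounded uniformly in $R$. Since $g'$ is monotone, all terms of the series have the same sign, and $\osc\log\lambda\ge|\psi(1)|\gtrsim1$. Finally, \eqref{eq:circle} gives $|\theta\Lambda_k-\Lambda_j|\gtrsim kJ^{-5/2}\asymp\Lambda_kJ^{-3/2}$ for all $j$ and $k$. Thus $\rho\gtrsim J^{-3/2}$. \hfill$\Box$

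\subsection{Proof of Proposition \ref{pr:two}}

Take $p_0\equiv1/4$, $p_1\equiv3/4$, $\theta=1/2+1/(4J)$ and $\Lambda(t)=t+c_0b(10t-8)$, where $c_0>0$ is so small that $\|\log\lambda\|_1\le1$. Then $\Lambda(t)=t$ outside $(0.7,0.9)$. Let $\kappa<\min\{1/2,\osc\log\lambda\}$. Let $\chi$ be a smooth function equal to $0$ on $[0,0.6]$ and to $1$ on $[0.7,1]$. For $\Delta=\epsilon J^{-1-s}$, put
\[
\tilde\theta=\theta(1+\Delta),\qquad\tilde\Lambda=\Lambda/(1+\Delta\chi).
\]
Write $K_w(q)=\int_0^qp_w(x)e^{-x}dx$ and $\tilde K_w=K_w+D_w$. The last two lines of \eqref{eq:obs} now hold in each arm $w$, with $K_w$ in place of $K$. The two laws therefore agree if $D_w$ has bounded support and
\begin{align}
D_w(\tilde\theta\tilde\Lambda_k)&=K_w(\theta\Lambda_k)-K_w(\tilde\theta\tilde\Lambda_k),&&1\le k\le J,\label{eq:two1}\\
D_w(\tilde\Lambda_j)&=K_w(\Lambda_j)-K_w(\tilde\Lambda_j)+e^{-\Lambda_j}-e^{-\tilde\Lambda_j},&&0\le j\le J.\label{eq:two2}
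\end{align}

For large $J$, all the points $\tilde\theta\tilde\Lambda_k$ are below $0.55$. The points $\tilde\Lambda_j$ equal $j/J$ when $j/J\le0.6$ and exceed $0.6$ otherwise. The right-hand side of \eqref{eq:two1} vanishes if $k/J\ge0.7$. For smaller $k$ it is $O(\Delta k/J)$, and
\[
J\tilde\theta\tilde\Lambda_k=\frac k2+\frac k{4J}+O(\Delta k).
\]
For small $\epsilon$, such a point $\tilde\theta\tilde\Lambda_k$ is thus at distance at least $k/(8J^2)$ from all the $\tilde\Lambda_j$. The right-hand side of \eqref{eq:two2} vanishes if $j/J\le0.6$. For larger $j$ it is $O(\Delta)$, and $\tilde\Lambda_j$ is at distance at least $0.05$ from all the $\tilde\theta\tilde\Lambda_k$.

Apply Lemma~\ref{le:bump} with $h\asymp1/J$ to each of the two families of points, with the other family as $\mathcal Y$, and add the two functions. The sum $D_w$ satisfies \eqref{eq:two1} and \eqref{eq:two2}, and $\|D_w'\|_s\lesssim J^{1+s}\Delta=\epsilon$. For small $\epsilon$, the model with parameters $\tilde\theta$, $\tilde\Lambda$ and $\tilde p_w(q)=p_w(q)+e^qD_w'(q)$ satisfies all the stated conditions, and $|\tilde\beta-\beta|\asymp J^{-1-s}$. \hfill$\Box$

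\end{document}
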